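# Belief Updating in Multiply Sectioned Bayesian Networks under Typical Evidence: Optimal Bandwidth and the Need for Repeated Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjacent subnets of a multiply sectioned Bayesian network (MSBN) update their belief by transmitting the tables of a linkage tree. We determine how much of this traffic is necessary when evidence is drawn from the network's own distribution and one posterior probability is wanted within a small constant expected error. We consider two subnets that share the prior on their interface and a source of random numbers, and we do not charge for local computation. Suppose there are $n$ linkages of at most $N$ configurations, joined by sepsets of at most $M$ configurations. We prove that the optimal bandwidth, in the worst case over such networks, is

$$\min\Big\{N^{n/(n+1)},\ \sqrt{N M^{1-1/n}}\Big\}$$

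up to a factor $n^{O(1)}N^{o(1)}$. For large trees this is the geometric mean $\sqrt{NM}$ of linkage size and sepset size.

Xiang showed that linkage trees save bandwidth without repeated local propagations. We show that the further saving requires the subnets to exchange and update belief repeatedly. For any fixed number of messages, some MSBN with binary sepsets needs $\Omega(N)$ bits, although $\sqrt N\,\mathrm{polylog}\,N$ bits suffice with more messages.

`keywords`: Bayesian networks, multi-agent inference, linkage trees, communication complexity, lower bounds.

## 1 Introduction

A MSBN [16] divides a large uncertain domain among subnets, each of which can be held by its own agent. The variables shared by two subnets are organized into a *linkage tree*, so that belief over them can be sent as several small tables. The original inference operations ran one local propagation for each table received. Xiang [14] divided each linkage table by the table of a *peer* sepset, and showed that two local propagations then suffice. The resulting operation, CommunicateBelief, sends one message in each direction.

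Later work has reduced the space [15] and the local computation [9] of exact inference. Langberg et al. [12] bounded the communication needed to compute marginals from worst-case tables. If every possible evidence must be handled accurately, the size of a linkage is a lower bound on bandwidth (Section 3). The hard evidence, however, may be very improbable.

Average cases can be cheaper. Babai, Frankl and Simon [2] showed that disjointness of two independent random subsets of an $N$-element set costs about $\sqrt N$ bits; see [7] for recent work. Bottesch, Gavinsky and Klauck [3] proved the bound $\Theta(\sqrt{N(k+1)})$ for inputs with mutual information $k$. These results concern an unstructured set, which corresponds to a single linkage. A square-root bound for the whole interface would be exponential in the number of linkages. Aaronson [1] showed that Bayesian agents can reach agreement with few bits, but the agreed value need not be the posterior given their pooled evidence.

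This paper has two aims. The first is to find the bandwidth that a *tree* of linkages requires when two subnets approximate one posterior under evidence drawn from the model. Write

$$W=\min\Big\{N^{n/(n+1)},\ \sqrt{N M^{1-1/n}}\Big\}.$$

For constant error, our operations use $W\,n^{O(1)}N^{o(1)}$ bits on every such MSBN, once the prior on the interface is shared. We also construct MSBNs on which every protocol needs $\Omega(W/n^3)-O(1)$ bits. With unrestricted sepsets, the optimal exponents of $N$ for one, two and three linkages are thus $1/2$, $2/3$ and $3/4$.

The second aim is to decide whether this saving is possible without repetition. It is not. Among protocols with any fixed number of messages, sending the whole linkage tree is optimal in the worst case up to polylogarithmic factors, even for typical evidence.

Section 2 explains the ideas informally, and Section 3 defines the problem. Sections 4 and 5 give operations suited to trees with few linkages. Section 6 extends them to large trees. Section 7 proves the matching lower bound, and Section 8 treats the number of messages. Notation is collected in the Appendix.

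## 2 Updating belief without whole linkage tables

This section gives intuition only. Suppose two agents monitor a device whose state is uniform over $N$ possibilities. Their observations leave them with lists of $s$ and $s'$ candidate states. Both lists contain the true state, and their other members arise independently. If the true state is the only common member, we expect $ss'\lesssim N$. One list then has at most about $\sqrt N$ members, and its owner can send it.

Now consider a linkage inside a tree. Its extended linkage belief [14] is a conditional table, with a row for each of the $M$ configurations of its peer sepset. The agents do not yet know which row will matter, so they handle all of them. A row has $N/M$ entries, which suggests a cost of $M\sqrt{N/M}=\sqrt{NM}$. Which entries of a row matter depends on both agents' evidence further down the tree. This is the reason for repeated exchanges.

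Finally, there are only $n-1$ sepsets for $n$ linkages. Their cost can be spread evenly over the linkages, which gives the exponent $1-1/n$. When sepsets are very large, it can be cheaper to list configurations of several linkages together, which gives $N^{n/(n+1)}$.

## 3 Overview of the framework

Agents $A$ and $B$ hold the two subnets of a MSBN over finite variables. Their shared variables form the *d-sepset*, and all other variables are *private*. Each subnet is compiled into a junction tree (JT). The joint distribution $P$ is a product of tables on the clusters of the two JTs.

A linkage tree is derived from a JT by two repeated steps: delete a private variable that lies in only one cluster, and merge a cluster into a neighbor that contains it. As in [14], we assume that this removes all private variables and gives the same tree $L$ on both sides. Then $L$ is a JT over the d-sepset, and its clusters are the *linkages*.

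Let $L$ have $n$ linkages, and root it anywhere. The *peer* of a linkage is its sepset with its parent. Linkage $l$ has $N_l\le N$ configurations and its peer has $M_l\le M$, where $2\le M\le N$. For the root, $M_l=1$.

Let $X$ be the configuration of the d-sepset and $p$ its prior. We write $X_l$ and $X_G$ for its restrictions to a linkage $l$ and a set $G$ of linkages. A distribution *factorizes over $L$* if it is a product of tables on linkages. Each agent observes a fixed set of private variables, and $e$ denotes all the observed values. A shared variable is observed or queried through a private copy.

**Proposition 1** *The prior $p$ factorizes over $L$. The evidence of the two agents splits into parts $e^a_l$ and $e^b_l$ such that*

$$P(x,e)=p(x)\prod_{l}a_l(x_l)\,b_l(x_l),$$

*where $a_l(y)=P(e^a_l\mid X_l=y)$ and $b_l(y)=P(e^b_l\mid X_l=y)$.*

Proof:

In either JT, group the clusters that are merged into the same linkage. A private variable is deleted only when all its occurrences lie in one group. The shared variables of the group of $l$ are those of $l$. Hence $P$ is a product of $2n$ factors, each involving one linkage and its own private variables. Both claims follow. $\square$

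For $y$ of prior probability zero, choose the two conditional distributions arbitrarily. We write $e^a_G$ and $e^b_G$ for the parts belonging to $G$, and $e_G$ for both together.

**Definition 2** *Let $Y$ be a binary variable of $A$'s subnet. In a* `protocol`*, the agents use shared random numbers and send alternate messages, after which $A$ outputs a number $\hat y$. The* `error` *is $\mathbb E\,|\hat y-P(Y=1\mid e)|$, over the random numbers and $e\sim P$. The* `bandwidth` *is the largest total number of bits sent.*

In our protocols each agent needs only its own likelihood vectors and $p$. The prior $p$ is what belief initialization [14] leaves in the linkage tree. We take it as known exactly and do not count that one-time cost. Our lower bounds hold even if both agents know the entire MSBN.

Averaging over evidence is essential. Take one linkage with a uniform prior, and let any two intersecting lists of equally likely candidates be possible evidence. Given two sets of states with $Y=1$, let both agents add the same state with $Y=0$. The posterior is $0$ if the sets are disjoint, and at least $1/2$ otherwise. Error $1/10$ for *every* evidence therefore requires $\Omega(N)$ bits, by the linear lower bound for randomized set disjointness [10].

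Our protocols work by estimating the probability of the evidence.

**Definition 3** *An* `estimator` *is an exchange after which both agents know a number $\hat Z(e)\ge0$. Its* `loss` *is $\sum_e\mathbb E\,|\hat Z(e)-P(e)|$.*

We first count transmitted *entries*. An entry is the name of a linkage configuration or one value $a_l(y)$ or $b_l(y)$. Theorem 10 converts entries to bits.

## 4 Exposing probable configurations

In this section, we find the configurations with large posterior probability. For any distribution $\nu$ of $X$ and set $F$ of linkages, put $\nu(x,e_F)=\nu(x)\prod_{l\in F}a_l(x_l)b_l(x_l)$.

The next operation has a parameter $c$ and builds a set $S$ of configurations. Listing locally probable elements resembles a protocol for disjointness in [3].

**Operation 4 (Expose)** *Let $\nu$ be known to both agents, and let $F$ be the set of* `open` *linkages. If $F$ is empty, Expose$(\nu,F)$ adds the support of $\nu$ to $S$. Otherwise it does the following for $G=F$ and for each singleton $G\subseteq F$:*

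*(1) $A$ lists every $x_G$ with $\nu(x_G\mid e^a_G)\ge1/c$, and $B$ lists every $x_G$ with $\nu(x_G\mid e^b_G)\ge 1/c$. A list is empty if its conditional is undefined. For $l\in G$, let $S_l$ be the projection of the two lists on $l$.*

*(2) The agents exchange $a_l(y)$ and $b_l(y)$ for all $l\in G$ and $y\in S_l$.*

*(3) Unless it is identically zero, they normalize $\nu(x)\prod_{l\in G}\mathbf 1[x_l\in S_l]\,a_l(x_l)b_l(x_l)$ to a distribution $\nu'$ and call Expose$(\nu',F\setminus G)$.*

After Expose$(\mu,L)$, both agents know all likelihood values of each $x\in S$. We will need to use a prior $\mu$ different from $p$, while the evidence still comes from $P$.

**Proposition 5** *Let $\mu$ factorize over $L$, let $K\ge1$, and let $0<\delta<1$. For a suitable $c$, Expose$(\mu,L)$ sends $(2n)^{O(n)}(K/\delta)^2\,W$ entries. With probability at least $1-\delta$ over $e\sim P$, the set $S$ contains every $x$ with $\mu(x,e)\ge P(e)/K$.*

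Proof:

The tree of possible calls has at most $\Lambda=(n+2)^n$ nodes. Put

$$\theta=\frac{\delta}{2K},\qquad \gamma=\frac{\theta}{3n\Lambda},\qquad c=\frac{W}{\gamma\theta}.$$

Each list has at most $c$ members, so $O(n\Lambda c)$ entries are sent. We first prove that for $(X,e)\sim\mu$,

$$\Pr[\,\mu(X\mid e)\ge\theta\ \text{ and }\ X\notin S\,]\le\theta. \tag{1}$$

Say that $X$ *reaches* a node if $X_l\in S_l$ for every linkage closed on the way to it. If $X\notin S$, then $X$ reaches a node with $F\ne\emptyset$ at which no $X_G$ is listed.

Fix a node with $k=|F|\ge1$. Its $\nu$ and the earlier sets $S_l$ depend only on the evidence of closed linkages. Condition on that evidence and on $X$ reaching the node. Then $(X,e_F)$ has law $\nu(x,e_F)$, the distribution $\nu$ factorizes over $L$, and

$$\nu(X_F\mid e_F)\ge\nu(X\mid e_F)\ge\mu(X\mid e).$$

Let $\pi_G=\nu(X_G\mid e^a_G)\,\nu(X_G\mid e^b_G)$. Bayes' rule gives

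$$\prod_{l\in F}\pi_l=\frac{\prod_{l\in F}\nu(X_l)^2}{\nu(X_F)}\cdot\frac{\nu(X_F\mid e_F)}{R_1},\qquad \pi_F=\nu(X_F)\cdot\frac{\nu(X_F\mid e_F)}{R_2}, \tag{2}$$

where

$$R_1=\frac{\prod_{l\in F}\nu(e^a_l)\nu(e^b_l)}{\nu(e_F)},\qquad R_2=\frac{\nu(e^a_F)\nu(e^b_F)}{\nu(e_F)}.$$

Both numerators are distributions of $e_F$, so $\mathbb ER_1,\mathbb ER_2\le1$. Also $\mathbb E[1/\nu(X_l)]\le N$.

One more estimate is needed. Let $U,V$ be independent given a variable $Q$ with at most $M$ values. By the Cauchy–Schwarz inequality, $\nu(u,v)^2\le\nu(u)\sum_q\nu(q,u)\nu(v\mid q)^2$. Hence

$$\mathbb E\,\frac{\nu(U,V)}{\nu(U)\nu(V)}\le\sum_{q,v}\nu(v\mid q)\,\nu(q\mid v)\le M.$$

A deepest linkage of $F$ is separated from the rest of $F$ by its peer. Removing deepest linkages one at a time therefore expresses $\nu(X_F)/\prod_{l\in F}\nu(X_l)$ as a product of $k-1$ such ratios.

Apply Markov's inequality to these $2k+1\le 3n$ quantities. Except with probability $3n\gamma$,

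$$R_1,R_2\le\frac1\gamma,\qquad \nu(X_l)\ge\frac\gamma N\ \ (l\in F),\qquad \frac{\nu(X_F)}{\prod_{l\in F}\nu(X_l)}\le\Big(\frac M\gamma\Big)^{k-1}.$$

If these bounds hold and $\mu(X\mid e)\ge\theta$, then (2) gives

$$\prod_{l\in F}\pi_l\ge\frac{\theta\gamma^{2k}}{N^kM^{k-1}},\qquad \pi_F\prod_{l\in F}\pi_l\ge\frac{\theta^2\gamma^{2k+2}}{N^{2k}}.$$

The left sides are products of $2k$ and $2k+2$ probabilities tested in step (1). Since $k\le n$, the largest tested probability is at least $\theta\gamma/W=1/c$. So some $X_G$ is listed. A union bound over the nodes proves (1).

Now let $e\sim P$. The values of $e$ with $\mu(e)>2P(e)/\delta$ have total $P$-probability at most $\delta/2$. For any other $e$, a missed $x$ with $\mu(x,e)\ge P(e)/K$ satisfies $\mu(x\mid e)\ge\theta$ and $P(e)\le K\mu(x,e)$. By (1), such $e$ have total $P$-probability at most $K\theta=\delta/2$. $\square$

## 5 Estimating the probability of evidence

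A diffuse posterior has no probable configurations. We create some by perturbing the prior, in a way that preserves its factorization. The construction nests Cohen's estimator based on minima of exponential variables [4]. Nested perturbations also appear in [6].

Order the linkages as $l_1,\dots,l_n$. A *prefix* is a tuple of configurations of the first $j$ linkages, for some $j$. For $j\le n$, $t\le k$ and each configuration $y$ of $l_j$, the agents share an independent exponential *clock* $E_{j,t}(y)$ of rate $1$.

For a prefix $u$ of length $n$, let $V(u)=P(x,e)$ if $u$ consists of the restrictions of some $x$, and $V(u)=0$ otherwise. For $u$ of length $j-1$, let

$$V(u)=k\Big/\sum_{t=1}^k\min_y\frac{E_{j,t}(y)}{V(u,y)}, \tag{3}$$

with $V(u)=0$ if all $V(u,y)$ vanish. For $\mathbf t\in\{1,\dots,k\}^n$, define

$$\xi_{\mathbf t}(x)=\prod_j\frac1{E_{j,t_j}(x_{l_j})},\qquad \Xi_{\mathbf t}=\sum_xp(x)\xi_{\mathbf t}(x),\qquad \mu_{\mathbf t}=\frac{p\,\xi_{\mathbf t}}{\Xi_{\mathbf t}}.$$

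Each $\mu_{\mathbf t}$ factorizes over $L$ and is known to both agents.

**Operation 6 (EstimateEvidence)** *Run Expose$(\mu_{\mathbf t},L)$ for all $\mathbf t$ in parallel, and let $S$ be the union of the results. Evaluate (3) with $P(x,e)$ replaced by $0$ for $x\notin S$. Let $\hat Z$ be the value at the empty prefix.*

**Proposition 7** *For $0<\eta\le1/4$ and suitable parameters, EstimateEvidence has loss at most $5\eta$ and sends $(n\log(2N)/\eta)^{O(n)}\,W$ entries. For $n=1$ it uses three messages.*

Proof:

If $P(e)=0$, then $\hat Z=0$. Fix $e$ with $Z=P(e)>0$, and let $V$ be the unrestricted value at the empty prefix.

*$V$ is accurate.* Given the clocks of later linkages, the $k$ minima in (3) are independent exponentials of rate $\sum_yV(u,y)$. Thus $V(u)$ is this sum times an independent factor of mean $k/(k-1)$ and second moment $k^2/((k-1)(k-2))$. Induction and Minkowski's inequality give

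$$\mathbb EV\ge Z,\qquad \mathbb EV^2\le(1+O(1/k))^nZ^2.$$

So $\mathbb E(V-Z)^2\le\eta^2Z^2$ for some $k=O(n/\eta^2)$. In particular, $V\ge Z/2$ except with probability $4\eta^2\le\eta$.

*Few configurations determine $V$.* Start from the empty prefix, and at step $j$ append the $y$ attaining the $t_j$-th minimum in (3). Call the resulting configuration $x^{\mathbf t}$. Since (3) is monotone, $\hat Z\le V$. If $S$ contains every $x^{\mathbf t}$, backward induction over their prefixes gives $\hat Z=V$.

*These configurations are probable.* At each step of the construction of $x^{\mathbf t}$, we have $V(u)\le kV(u,y)/E_{j,t_j}(y)$. Therefore

$$V\le k^n\,\Xi_{\mathbf t}\,\mu_{\mathbf t}(x^{\mathbf t},e).$$

Except with probability $\eta$, all clocks are at least $s=\eta/(nkN)$. The expectation of $\Xi_{\mathbf t}$ restricted to this event is at most $h=(1+\ln(1/s))^n$. So except with probability $2\eta$, every $\Xi_{\mathbf t}$ is at most $k^nh/\eta$. If also $V\ge Z/2$, then

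$$\mu_{\mathbf t}(x^{\mathbf t},e)\ge P(e)/K,\qquad\text{where } K=2k^{2n}h/\eta.$$

For fixed clocks, apply Proposition 5 to each $\mu_{\mathbf t}$, with this $K$ and $\delta=\eta/k^n$. Over the clocks and $e\sim P$, we obtain $\Pr[\hat Z\ne V]\le4\eta$. Since $0\le\hat Z\le V$, the loss is

$$\mathbb E|\hat Z/Z-1|\le\mathbb E|V/Z-1|+\Pr[\hat Z\ne V]\le5\eta.$$

The count of entries follows from Proposition 5. For $n=1$, the three messages are $A$'s lists, $B$'s lists and values, and $A$'s values. $\square$

## 6 Inference operations for large linkage trees

The overhead in Proposition 7 is exponential in $n$. For large trees we use only its case $n=1$, where $W=\sqrt N$, and apply it to one row of a table at a time.

For a connected set $C$ of linkages, a *boundary link* is a link of $L$ with exactly one end in $C$. Let $\partial C$ be the union of the sepsets of these links. For each configuration $z$ of $\partial C$ with $p(z)>0$, put $Z_C(z)=P(e_C\mid z)$.

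Choose a *pivot* $l\in C$, and let $C_1,\dots,C_s$ be the components of $C\setminus\{l\}$. Each $\partial C_i$ lies in $\partial C\cup l$ and separates the variables of $C_i$ from all others. By Proposition 1,

$$Z_C(z)=\sum_y p(y\mid z)\,a_l(y)\,b_l(y)\prod_iZ_{C_i}(z,y), \tag{4}$$

where $y$ ranges over configurations of $l$, and $(z,y)$ is restricted to $\partial C_i$ in the $i$-th factor.

**Operation 8 (CollectEstimate)** *When called on $C$, do the following:*

*(1) Call CollectEstimate on each $C_i$, with independent random numbers, to obtain tables $\hat Z_{C_i}$.*

*(2) For each $z$, both agents form $g_z(y)=p(y\mid z)\prod_i\hat Z_{C_i}(z,y)$ and its sum $|g_z|$.*

*(3) For all $z$ in parallel, run EstimateEvidence on the single linkage $l$, restricted to configurations compatible with $z$. Use the prior $g_z/|g_z|$ and fresh random numbers. Let $\hat Z_C(z)$ be $|g_z|$ times the result, or $0$ if $|g_z|=0$.*

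**Proposition 9** *If each run in step (3) has loss at most $\eta$ under its own prior, then CollectEstimate on $L$ has loss at most $(1+\eta)^n-1$.*

Proof:

Let $\lambda_C=\max_z\sum_{e_C}\mathbb E|\hat Z_C(z)-Z_C(z)|$ and $\beta=\prod_i(1+\lambda_{C_i})$. The tables $\hat Z_{C_i}$ depend on disjoint evidence and independent random numbers. Each $Z_{C_i}(z,y)$ sums to $1$ over its evidence. Expanding the product gives, for every $(z,y)$ of positive probability,

$$\sum_{e_{C\setminus\{l\}}}\mathbb E\Big|\prod_i\hat Z_{C_i}-\prod_iZ_{C_i}\Big|\le\beta-1.$$

Hence substituting the estimates into (4) contributes at most $\beta-1$ to $\lambda_C$. It also follows that $\sum_{e_{C\setminus\{l\}}}\mathbb E|g_z|\le\beta$.

The table $g_z$ does not depend on $e_l$. For fixed $g_z$, step (3) contributes at most $\eta|g_z|$ when summed over $e_l$. Thus $1+\lambda_C\le(1+\eta)\beta$, and induction completes the proof. $\square$

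**Theorem 10** *In the setting of Section 3, let $0<\varepsilon\le1/10$ and $\kappa=n\log(2N)/\varepsilon$. Error $\varepsilon$ can be achieved with each of the following bandwidths:*

*(1) $\kappa^{O(n)}\,W$.*

*(2) $\kappa^{O(1)}\sum_l\sqrt{N_lM_l}$.*

*(3) $\kappa^{O(1)}M^2\sqrt N$, using $O(\log 2n)$ messages.*

Proof:

We first give estimators of loss $\varepsilon/2$ that send these numbers of entries. For (1), use Proposition 7. For (2) and (3), use Proposition 9 with $\eta=\varepsilon/(4n)$.

For (2), always take the top linkage of $C$ as pivot. Then $\partial C$ is its peer, and $p(y\mid z)$ is its prior extended linkage belief. There are at most $M_l$ rows, each costing $\kappa^{O(1)}\sqrt{N_l/M_l}$.

For (3), balance the recursion in the manner of tree contraction (compare [5]). If $C$ has at most one boundary link, take a centroid of $C$ as pivot. If it has two, take the linkage nearest to a centroid on the path between them. Every component again has at most two boundary links. A component with more than $|C|/2$ linkages contains the centroid and has only one. Sizes therefore halve every two steps. Calls of equal depth run in parallel, and each has at most $M^2$ rows.

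*From estimators to posteriors.* Agent $A$ appends a hypothetical value $v$ of $Y$ to the evidence of the group containing $Y$. The agents run the estimator for $v=0$ and $v=1$ in parallel. Agent $A$ outputs

$$\hat y=\frac{\hat Z(e,1)}{\hat Z(e,0)+\hat Z(e,1)},$$

or $0$ if the denominator vanishes. In either case,

$$P(e)\,|\hat y-P(Y=1\mid e)|\le\sum_v|\hat Z(e,v)-P(e,v)|.$$

So the error is at most the loss for the enlarged evidence.

*From entries to bits.* Multiplying a likelihood vector by a positive constant changes no list and multiplies $\hat Z$ by that constant. Each agent can therefore scale its nonzero vectors to have maximum $1$. The constants of $B$ cancel in $\hat y$, and $A$ knows its own.

Before starting, the agents round all scaled values down to multiples of $\tau=\varepsilon/(4nN)$. For each $y$, this removes mass at most

$$\tau\sum_{e^a_l}\max_{y'}P(e^a_l\mid y')\le\tau N$$

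from the distribution of $e^a_l$ given $y$, and likewise for $e^b_l$. Assign the removed mass to a dummy observation. The agents are then running the estimator exactly on another model of the form in Proposition 1. On real observations, that model differs from $P$ by at most $2n\tau N=\varepsilon/2$ in total. The loss is thus at most $\varepsilon$, and each entry takes $O(\log(nN/\varepsilon))$ bits. $\square$

## 7 Limits of the efficiency gain

How much more could any protocol save?

Call $L$ *uniform* if its variables are binary, every linkage has exactly $N$ configurations, and every sepset has exactly $M$. The next bound holds for a uniform tree of any shape.

We use Janson's lower-tail inequality [8, Theorem 2.14]. Let a random subset of a finite set contain each element independently. Consider finitely many events, each saying that a specified nonempty set is contained in it, and let $U$ count those that occur. Let $\Delta$ be the sum of the joint probabilities of all ordered pairs of events whose sets intersect, including each event paired with itself. Then for $0\le\theta\le1$,

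$$\Pr[U\le(1-\theta)\mathbb EU]\le\exp\big(-\theta^2(\mathbb EU)^2/(2\Delta)\big).$$

**Theorem 11** *Let $L$ be uniform, with $N\ge100\,n^3M^{1+1/n}$. There is a two-subnet MSBN with linkage tree $L$ on which every protocol of error $1/10$ has bandwidth $\Omega(W/n^{3/2})-O(1)$, whatever its number of messages.*

Proof:

The d-sepset has $D=N^n/M^{n-1}$ configurations. The hypothesis gives $W=\sqrt{NM^{1-1/n}}$. Put $T=W/(10\sqrt n)$ and $\rho=T/N$. The hypothesis also gives $T\ge nM$.

*The network.* The shared variables are independent uniform roots, and $Y$ is one of them. For each linkage $l$ and configuration $y$, each agent observes its own private *alarm*, whose parents are the variables of $l$. The alarm is on with probability $1$ if $X_l=y$, and with probability $\rho$ otherwise. An agent *accepts* $x$ if its alarms $(l,x_l)$ are on for all $l$.

We use the following count twice. Given $x$ and a nonempty set $G$ of linkages, at most $(N/M)^{n-|G|}$ configurations agree with $x$ on $G$. To see this, root $L$ in $G$ and assign linkages from the root downward.

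*The pooled evidence identifies $X$.* A configuration agreeing with $X$ on exactly the linkages in $G$ is accepted by both agents with probability $\rho^{2(n-|G|)}$. We have

$$D\rho^{2n}=(100n)^{-n},\qquad (N/M)\rho^2\le1/(100n).$$

So the expected number of configurations other than $X$ accepted by both is at most $(1+1/(100n))^n-1<0.02$. When there are none, the posterior of $Y=1$ equals the true value of $Y$. Rounding the output of a protocol of error $1/10$ therefore guesses $Y$ wrongly with probability at most $0.22$.

*Large sets of alarm patterns suppress few configurations.* Let $Q$ be the law under which one agent's alarms are on independently with probability $\rho$. Let $H_x$ be the event that it accepts $x$. Given $X=x$, the agents' alarms are independent, each with law $Q(\cdot\mid H_x)$.

Put $\theta=1/50$, and consider a set $\mathcal A$ of alarm patterns with

$$Q(\mathcal A)>\theta^{-1}\exp(-\theta^3T/(4n)). \tag{5}$$

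We claim that $J=\{x: Q(H_x\mid\mathcal A)<(1-2\theta)\rho^n\}$ has fewer than $\theta D$ members.

Suppose not, and let $U$ count the accepted members of $J$. Under $Q$ we have $\mathbb EU=|J|\rho^n$, and

$$\begin{aligned}\Delta&\le|J|\rho^{2n}\sum_{G\ne\emptyset}(N/M)^{n-|G|}\rho^{-|G|}\\&=|J|\rho^{2n}\,\frac DM\Big[\Big(1+\frac MT\Big)^n-1\Big]\ \le\ |J|\rho^{2n}\,\frac{2nD}{T}.\end{aligned}$$

Janson's inequality gives $Q(U\le(1-\theta)\mathbb EU)\le\exp(-\theta^3T/(4n))$. On the other hand, $\mathbb E[U\mid\mathcal A]<(1-2\theta)\mathbb EU$. By Markov's inequality, the same event has probability at least $\theta$ given $\mathcal A$. This contradicts (5) and proves the claim.

*Short protocols fail.* Take a protocol of bandwidth $c$. Fix its random numbers without increasing the error, and append $A$'s guess to the transcript. The transcripts divide the pairs of alarm patterns into at most $2^{c+1}$ rectangles $\mathcal A\times\mathcal B$. Rectangles with $Q(\mathcal A)Q(\mathcal B)<\theta2^{-c-1}$ have total $Q\times Q$ measure at most $\theta$.

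Suppose $\theta^22^{-c-1}>\exp(-\theta^3T/(4n))$. Then both sides of every remaining rectangle satisfy (5). By the claim and Bayes' rule, all but $2\theta D$ configurations $x$ satisfy

$$P(X=x,\ e\in\mathcal A\times\mathcal B)=\frac{Q(\mathcal A\mid H_x)\,Q(\mathcal B\mid H_x)}D\ge\frac{(1-2\theta)^2Q(\mathcal A)Q(\mathcal B)}D.$$

At least $(1/2-2\theta)D$ of them contradict the guess. The guess is thus wrong with probability at least $(1-\theta)(1-2\theta)^2(1/2-2\theta)>0.4$, a contradiction. Hence $c=\Omega(T/n)-O(1)$. $\square$

Together, Theorems 10 and 11 determine the bandwidth for all values of the three parameters.

**Corollary 12** *Fix $0<\varepsilon\le1/10$, and let $2\le M\le N$. Consider the two-subnet MSBNs of Section 3 with parameters $n,N,M$. The largest bandwidth that any of them requires for error $\varepsilon$ lies between*

$$\Omega(W/n^3)-O(1)\qquad\text{and}\qquad W\,n^{O(1)}N^{o(1)}.$$

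*The factor $N^{o(1)}$ does not depend on $n$ or $M$. It can be taken polylogarithmic in $N$ when $n$ is bounded or $n\ge\log N$.*

Proof:

If $n\le\sqrt{\log N}$, use Theorem 10 (1). Otherwise use Theorem 10 (2) and the inequality $\sqrt{NM}\le N^{1/n}W$.

For the lower bound, round $N$ down to a power of two, which changes $W$ by at most a constant factor. If $N^{n/(n+1)}<200n^3$, there is nothing to prove. Otherwise let $M'\ge2$ be the largest power of two not exceeding $\min\{M,\ N^{n/(n+1)}/(100n^3)\}$.

Take $n$ linkages that share $\log_2M'$ binary variables and each have $\log_2(N/M')$ more of their own. This uniform tree satisfies the hypothesis of Theorem 11. Moreover $\sqrt{N(M')^{1-1/n}}\ge W/\sqrt{200n^3}$, and the bound follows. $\square$

## 8 The need for repeated exchanges

CommunicateBelief sends two messages. CollectEstimate sends more, and the agents update their tables between them. In this section, we show that the repetition cannot be removed. The proof embeds tree pointer jumping in a MSBN and uses the known technique of round elimination [13, 11].

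**Theorem 13** *Let $d\ge2$ and $r\ge1$, let $M\ge2$ be a power of two, and let $N=M^{d+1}$. There is a two-subnet MSBN with a uniform linkage tree of $n=(d^r-1)/(d-1)$ linkages on which every protocol of error $1/10$ with at most $r$ messages has bandwidth $\Omega(N/(Mr^2))$.*

Proof:

Take a complete $d$-ary tree with leaves at level $0$ and root at level $r$. Each node $v$ carries a word $X_v$ of $\log_2M$ independent uniform shared bits. For an internal node, let $J_v$ be the tuple of its children's words. The variables of $(X_v,J_v)$ form a linkage. Give each subnet an unobserved child of every linkage, so that both yield this linkage tree.

Assign the levels alternately to the agents, with level $r$ assigned to $B$. The owner of $v$ observes a table $T_v$. For a leaf, $T_v=X_v$. For an internal node, $T_v$ has $M^d$ entries, each a private child of the linkage. The entry $T_v(j)$ equals $X_v$ if $j=J_v$, and is uniform noise otherwise.

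The tables are then independent and uniform, and they determine every word through $X_v=T_v(J_v)$. Let $Y$ be a bit of the root word. A protocol of error $1/10$ guesses $Y$ correctly with probability at least $4/5$.

Fix the random numbers of such a protocol, and let $c$ be its bandwidth. Drop a final message from $A$ and prepend empty messages if needed, so that message $i$ comes from the owner of level $i$. Let $O_i$ be the words at level $i$. Let $\Delta_i$ be the expected total variation distance of $O_i$ from uniform, given the first $i$ messages and all tables outside level $i$. Then $\Delta_0=0$.

For $i\ge1$, let $\Gamma$ consist of the first $i$ messages and the tables outside levels $i-1$ and $i$. A transcript specifies a rectangle of inputs. Hence, given $\Gamma$, the tables of these two levels are independent.

It follows that revealing the level-$i$ tables does not change the law of $O_{i-1}$ given $\Gamma$. Once they are revealed, message $i$ is redundant. So this law has expected distance $\Delta_{i-1}$ from uniform.

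A value $o$ of $O_{i-1}$ selects one entry of each level-$i$ table. Let $\varphi(\Gamma,o)\in[0,1]$ be the distance of the selected entries from uniform, given $\Gamma$. With $U$ uniform and independent of $\Gamma$,

$$\Delta_i=\mathbb E\,\varphi(\Gamma,O_{i-1})\le\Delta_{i-1}+\mathbb E\,\varphi(\Gamma,U).$$

The entropy of the level-$i$ tables given $\Gamma$ is at most $c$ bits below its maximum. Adding the same bit string to every index gives $M^d$ selections that partition all entries. By subadditivity, the entropy of a uniformly chosen selection is on average at most $c/M^d$ below its maximum. Pinsker's and Jensen's inequalities give $\mathbb E\,\varphi(\Gamma,U)\le\sqrt{c/M^d}$.

Thus $\Delta_r\le r\sqrt{c/M^d}$. Agent $A$ does not see the root table, so its guess is correct with probability at most $1/2+\Delta_r$. Hence $c\ge0.09\,M^d/r^2$. $\square$

**Corollary 14** *For two subnets and error $1/10$, the following hold:*

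*(1) For each fixed $r$, there are MSBNs with $M=2$, arbitrarily large $N$ and at most $(\log_2N)^r$ linkages on which $r$ messages require $\Omega(N)$ bits. With more messages, $\sqrt N\,\mathrm{polylog}\,N$ bits suffice.*

*(2) Consider trees with at most $n\ge2$ linkages and $M\le N^{1/8}$, with $n$ fixed and $N\to\infty$. In the worst case, $\Theta(\log n)$ messages are necessary and sufficient for bandwidth $N^{3/4+o(1)}$.*

Proof:

For (1), combine Theorem 13 at $M=2$ with Theorem 10 (2). For (2), Theorem 10 (3) gives sufficiency. Theorem 13 at $d=7$ shows that $r=\lfloor\log_7(6n+1)\rfloor$ messages require $\Omega(N^{7/8}/r^2)$ bits. $\square$

## 9 Conclusion

Exact operations send a number of values proportional to the size of the linkages. For two initialized subnets, one query, and evidence drawn from the model, we have shown that the worst-case optimal bandwidth is instead $W$, up to a factor $n^{O(1)}N^{o(1)}$. On large trees it is attained by spending, on each linkage, about the geometric mean of its size and the size of its peer. The peers introduced in [14] to remove repeated propagations thus also govern how far messages can be compressed.

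The compression brings repetition back, now across messages. With two messages, or any fixed number, the bandwidth of CommunicateBelief cannot in general be improved by more than polylogarithmic factors. This remains true for approximate answers, typical evidence and unlimited local computation.

The bounds are asymptotic, and their overhead factors have not been optimized. The new operations answer a query and do not make the two subnets globally consistent. Upper bounds for hypertrees of more than two subnets remain open, as does the optimal bandwidth of an individual linkage tree outside the scope of Theorem 11.

## Appendix: Frequently used notation

JT: junction tree

MSBN: multiply sectioned Bayesian network

$L$, $n$: the linkage tree and its number of linkages

$N$, $M$: bounds on the number of configurations of a linkage and of a sepset

$X$, $p$: the configuration of the d-sepset and its prior

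$a_l$, $b_l$: the two agents' likelihood vectors on linkage $l$

$W$: the smaller of $N^{n/(n+1)}$ and $\sqrt{NM^{1-1/n}}$
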